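# ON THE DIFFICULTY OF RECOGNIZING NONDEGENERATE DECOMPOSABILITY

Claude

*Autonomous unpublished manuscript*

A function is decomposable at a point if it is locally a constant plus a sublinear function of a smooth mapping that vanishes there. Much of the theory of such functions requires a nondegenerate representation. We prove two lower bounds for deciding whether one exists at a given point. First, the question is PSPACE-hard, in every smoothness class from $C^1$ to analytic, for convex functions whose epigraph is locally given by a strictly feasible linear matrix inequality. The same holds for cone reducibility of a spectrahedron at a given point. Second, for each finite $k$, a first-order sentence over the reals with access to the epigraph, which has $d$ quantifier blocks and characterizes nondegenerate $C^k$ decomposability in dimension $n\ge 9$, has size at least $\exp(c_kn/d^2)$. This bound is unconditional. Both results hold for convex semialgebraic functions that are known in advance to be decomposable and partly smooth, with strict complementarity and quadratic growth.

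*Key words.* Nonsmooth optimization, decomposable functions, cone reducibility, nondegeneracy, partial smoothness, computational complexity.

**1. Introduction.** Second-order analysis of a nonsmooth function often begins with a change of variables that makes its nonsmooth part homogeneous. Shapiro (2003) based a class of functions on this idea, in analogy with the cone reducible sets of Bonnans and Shapiro (2000). Below $k\in\{1,2,\dots,\infty,\omega\}$, where $C^\omega$ means real analytic.

DEFINITION 1.1. A $C^k$ *decomposition* of a real-valued function $f$ at $\bar x\in\mathbb R^n$ is an identity

$$f(x)=f(\bar x)+g(F(x)),\tag{1.1}$$

valid near $\bar x$, where $F$ is a $C^k$ mapping into $\mathbb R^m$, $F(\bar x)=0$, and $g\colon\mathbb R^m\to\mathbb R$ is convex and positively homogeneous. It is *nondegenerate* if

$$DF(\bar x)\mathbb R^n+L=\mathbb R^m,\qquad L:=\{y\colon g(y)+g(-y)=0\}.\tag{1.2}$$

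A set $K$ is $C^k$ *cone reducible* at $\bar\zeta\in K$ if it coincides near $\bar\zeta$ with $\Phi^{-1}(C)$, where $C$ is a pointed closed convex cone, $\Phi$ is $C^k$, $\Phi(\bar\zeta)=0$, and $D\Phi(\bar\zeta)$ is onto.

Shapiro (2003) shows that a $C^2$ decomposition implies strong semismoothness and second-order epiregularity. Under (1.2) he also obtains partial smoothness in the sense of Lewis (2002). Adding strict complementarity and quadratic growth, he obtains a smooth local reformulation and smooth dependence of solutions on parameters. Nondegenerate decompositions also underlie later work, such as Davis and Jiang (2022) and Ouyang and Milzarek (2023a, b). The latter authors call the functions in question *fully decomposable*.

Condition (1.2) is a rank test, but it tests a representation. A function can fail it in one representation and pass it in another. One would therefore like to replace (1.2) by a test that is necessary as well as sufficient for the existence of a nondegenerate decomposition. Alternatively, one could try to extend the list of properties in Shapiro (2003, §3) until it becomes a characterization. We show that the first task is PSPACE-hard and that the second cannot be done with finitely many properties of the usual kind. Both statements hold within the following class, where $\mathcal O$ is the open ball of radius $1/4$ about $0\in\mathbb R^n$.

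DEFINITION 1.2. The class $\mathcal G_n$ consists of the convex semialgebraic functions $f\colon\mathcal O\to\mathbb R$ with $f(0)=0$ such that:

- (P1) $f$ has an analytic, possibly degenerate, decomposition at $0$.
- (P2) $f$ is partly smooth at $0$ relative to a line, on which it is a polynomial.
- (P3) $0\in\operatorname{ri}\partial f(0)$, and $f(x)\ge\gamma\|x\|^2$ on $\mathcal O$ for some $\gamma>0$.

Theorem 4.1 gives PSPACE-hardness for functions in $\mathcal G_n$ whose epigraph is described by a linear matrix inequality. It is hard even to distinguish those with an analytic nondegenerate decomposition from those whose epigraph is not $C^1$ cone reducible. Theorem 5.1 concerns finite $k$, including the customary case $k=2$. It shows that a first-order criterion of polynomial size that is correct on $\mathcal G_n$ needs at least a constant times $\sqrt{n/\log n}$ quantifier blocks. By comparison, semismoothness, epiregularity and similar properties are defined with a number of blocks independent of $n$.

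We know of no earlier lower bound of either kind for decomposability or cone reducibility. NP-hardness is known for testing degeneracy of a linear program (Chandrasekaran et al. 1982), local optimality (Murty and Kabadi 1987), and convexity (Ahmadi et al. 2013). Our proofs use continuous solvability of linear equations with variable coefficients, studied by Fefferman and Kollár (2013). The repeated passage to limits in §2 goes back to Glaeser (1958). Klartag and Zobin (2007) showed, for the $C^1$ extension problem, that the number of repetitions required grows with the dimension. An algebraic relative of §2 is the PSPACE-completeness of membership in homogeneous polynomial ideals (see Mayr 1997). That result concerns polynomial solutions, whereas we must exclude continuous ones. The translation of quantifiers into circuits in §5 follows the idea of Furst et al. (1984). For other limitations of first-order sentences about semialgebraic sets, see Benedikt et al. (1998).

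Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $f'(x,h)$ is the directional derivative, and $T_K(\zeta)$ is the contingent cone to $K$ at $\zeta$. We write $\operatorname{epi}f:=\{(x,t)\colon x\in\mathcal O,\ t\ge f(x)\}$ for a function on $\mathcal O$. The symbol $\otimes$ is the Kronecker product, and $M\succeq0$ means that $M$ is positive semidefinite.

**2. Examples.** We begin with two examples of linear systems whose continuous solutions decide a quantified Boolean formula

$$\mathsf Q_1\sigma_1\cdots\mathsf Q_\nu\sigma_\nu\ \ [\chi(\sigma_1,\dots,\sigma_\nu)=1].\tag{2.1}$$

Here $\nu\ge1$, $\mathsf Q_j\in\{\forall,\exists\}$ and $\chi\colon\{0,1\}^\nu\to\{0,1\}$. Call a string $\sigma\in\{0,1\}^j$ *winning* if fixing the first $j$ variables at $\sigma$ leaves a true formula, and *losing* otherwise. We write $\sigma c$ for $\sigma$ followed by the bit $c$.

The coefficients of the systems depend on parameters $u\in\mathbb R$ and $v\in\mathbb R^p$. They involve an integer $\kappa\ge1$ and functions $a_{j0}(v),a_{j1}(v)$, specified below. The unknowns include $y_0,\dots,y_\nu$, and one more unknown $y_j'$ for each existential quantifier. For $j=1,\dots,\nu$ we impose

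$$u^\kappa y_j=(a_{j0}+a_{j1})\,y_{j-1}\qquad\text{if }\mathsf Q_j=\forall,\tag{2.2}$$

$$u^\kappa y_j=a_{j0}\,y_j'+a_{j1}(y_{j-1}-y_j')\qquad\text{if }\mathsf Q_j=\exists.\tag{2.3}$$

For $\sigma\in\{0,1\}^j$ put $a^\sigma:=\prod_{i\le j}a_{i\sigma_i}$.

EXAMPLE 2.1. Let $\chi$ be a conjunction of clauses with at most three literals each. We regard a clause as a set $\Gamma$ of pairs $(j,c)$, satisfied by $\sigma$ if $\sigma_j=c$ for some $(j,c)\in\Gamma$. Take $\kappa=1$ and $p=2\nu$, and let the $a_{jc}(v):=v_{jc}$ be the coordinates of $v$. For each clause introduce unknowns $y_{\Gamma jc}$ and the equation

$$u\,y_\nu=\sum_{(j,c)\in\Gamma}a_{jc}\,y_{\Gamma jc}.\tag{2.4}$$

All coefficients in (2.2)–(2.4) are linear in $(u,v)$.

EXAMPLE 2.2. Let $\chi$ be arbitrary. Take $\kappa\ge3$, $p=\nu$, and

$$a_{j1}(v):=\max\{v_j,0\}^\kappa,\qquad a_{j0}(v):=\max\{-v_j,0\}^\kappa.$$

These functions are $C^{\kappa-1}$. Add to (2.2) and (2.3) the single equation

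$$\Big(\sum_{\sigma\colon\chi(\sigma)=0}a^\sigma\Big)y_\nu=0.\tag{2.5}$$

This system has $O(\nu)$ parameters and unknowns, although it records all $2^\nu$ values of $\chi$.

In either example we write the system as $A(u,v)y=0$. We allow additional unknowns that occur in no equation. Each row $A_i$ is semialgebraic, $C^2$, and positively homogeneous of some integer degree $\delta_i\ge1$. Put $\ell:=\kappa\nu$.

PROPOSITION 2.1. *In both examples the following holds.*

(i) *If* (2.1) *is true, there is a mapping $\varphi(u,v)$ with $A\varphi=0$ and $\varphi_0=u^\ell$, whose components are polynomials in $u$ and the $a_{jc}(v)$.*

(ii) *Suppose that* (2.1) *is false, and fix $u>0$. If $y(\cdot)$ is continuous on an open ball $\mathcal B$ about $0\in\mathbb R^p$ and $A(u,v)y(v)=0$ on $\mathcal B$, then $y_0(0)=0$.*

PROOF. (i) Let $W_0$ consist of the empty string. Obtain $W_j$ from $W_{j-1}$ by taking both extensions of each string if $\mathsf Q_j=\forall$, and exactly one winning extension if $\mathsf Q_j=\exists$. All these strings are winning. Define

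$$\varphi_j:=u^{\kappa(\nu-j)}\sum_{\sigma\in W_j}a^\sigma,\qquad \varphi_j':=u^{\kappa(\nu-j+1)}\sum_{\sigma\in W_{j-1},\ \sigma0\in W_j}a^\sigma.$$

Then $\varphi_0=u^\ell$, and (2.2) and (2.3) hold.

In Example 2.1, each $\sigma\in W_\nu$ satisfies each clause $\Gamma$. Hence the monomial $a^\sigma$ is divisible by some $a_{jc}$ with $(j,c)\in\Gamma$. Grouping the terms of $u\varphi_\nu$ accordingly gives polynomials $\varphi_{\Gamma jc}$ satisfying (2.4). In Example 2.2 we have $a^\sigma a^{\sigma'}=0$ for distinct $\sigma,\sigma'\in\{0,1\}^\nu$. Since $\chi=1$ on $W_\nu$, this gives (2.5). Unused unknowns are set to zero.

(ii) For $\sigma\in\{0,1\}^j$, let $X_\sigma$ be the set of $v\in\mathcal B$ at which $a_{i\sigma_i}>0$ for $i\le j$ and all the other functions $a_{ic}$ vanish. In both examples $X_\emptyset=\{0\}$, and for $j<\nu$ the set $X_\sigma$ lies in the closure of $X_{\sigma0}$ and in the closure of $X_{\sigma1}$. We show by downward induction that $y_j=0$ on $X_\sigma$ for every losing string $\sigma$ of length $j$.

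Let $j=\nu$. In Example 2.1 the string $\sigma$ violates some clause, and the right-hand side of the corresponding equation (2.4) vanishes on $X_\sigma$. In Example 2.2 the coefficient in (2.5) is positive on $X_\sigma$. In both cases $y_\nu=0$ there.

Now let $\sigma$ be a losing string of length $j-1$. If $\mathsf Q_j=\forall$, some $\sigma c$ is losing. On $X_{\sigma c}$, equation (2.2) becomes $0=a_{jc}y_{j-1}$. Thus $y_{j-1}$ vanishes on $X_{\sigma c}$, and by continuity on $X_\sigma$.

If $\mathsf Q_j=\exists$, both extensions are losing. Equation (2.3) gives $y_j'=0$ on $X_{\sigma0}$ and $y_{j-1}-y_j'=0$ on $X_{\sigma1}$. By continuity both identities hold on $X_\sigma$, so $y_{j-1}=0$ there.

The empty string is losing, and therefore $y_0(0)=0$. □

**3. Properties of the associated functions.** We now turn each of these systems into a convex function. The link is the following elementary necessary condition.

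PROPOSITION 3.1. (i) *If $f$ has a nondegenerate $C^k$ decomposition at $\bar x$, its epigraph is $C^k$ cone reducible at $(\bar x,f(\bar x))$.*

(ii) *Let $K$ be $C^1$ cone reducible at $\bar\zeta$, and let $\pm\bar h\in T_K(\bar\zeta)$. Then there is a continuous vector field $V$ near $\bar\zeta$ such that $V(\bar\zeta)=\bar h$ and $\pm V(\zeta)\in T_K(\zeta)$ for all $\zeta\in K$ near $\bar\zeta$.*

PROOF. (i) Choose $a\in\operatorname{ri}\partial g(0)$, and let $P$ be the orthogonal projection onto $L^\perp$. The function $g_0(y):=g(y)-a^Ty$ satisfies $g_0=g_0\circ P$ and is positive on $L^\perp\setminus\{0\}$. Its epigraph $C\subset L^\perp\times\mathbb R$ is therefore a pointed closed convex cone. Locally the epigraph of $f$ is $\Phi^{-1}(C)$, where

$$\Phi(x,t):=\big(PF(x),\ t-f(\bar x)-a^TF(x)\big).$$

By (1.2), the derivative of $\Phi$ at $(\bar x,f(\bar x))$ is onto.

(ii) We have $\pm D\Phi(\bar\zeta)\bar h\in C$, so $D\Phi(\bar\zeta)\bar h=0$ because $C$ is pointed. Let $V(\zeta)$ be the orthogonal projection of $\bar h$ onto $\ker D\Phi(\zeta)$. This field is continuous near $\bar\zeta$, where $D\Phi$ is continuous and onto. For $\zeta\in K$ near $\bar\zeta$, the level set of $\Phi$ through $\zeta$ is locally a $C^1$ manifold contained in $K$. Its tangent space is $\ker D\Phi(\zeta)$, which contains $\pm V(\zeta)$. □

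Fix a system from §2. Introduce two more scalar variables $s$ and $w$, and write

$$z:=(s,u,v,y)\in\mathbb R^{n-1},\qquad x:=(z,w)\in\mathbb R^n.$$

Our function will have two summands. The first records the equations. Put

$$q_i(z):=\frac{A_i(u,v)\,y}{\|z\|^{\delta_i-1}},\qquad q_i(0):=0.$$

Each $q_i$ is positively homogeneous of degree two and is $C^2$ away from $0$, so its Hessian is bounded there. Choose $\varepsilon>0$ with $\varepsilon\|\nabla^2q_i(z)\|\le1$ for all $i$ and all $z\ne0$. Define

$$G(z):=\Big(\|z\|^2+\varepsilon\max_i|q_i(z)|\Big)^{1/2}.\tag{3.1}$$

The continuous functions $\|z\|^2\pm\varepsilon q_i(z)$ have Hessian at least $I$ away from $0$. They are thus convex, and by homogeneity at least $\|z\|^2/2$. The square root of each is the gauge of its unit sublevel set. Hence $G$, which is the maximum of these square roots, is convex and positively homogeneous. Also $G(z)\ge\|z\|$.

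The second summand records the normalization $\varphi_0=u^\ell$. Let $J=J(s,u)$ be the symmetric tridiagonal matrix of order $\ell+2$ with unit diagonal and superdiagonal $(-s,-u,\dots,-u)$. On $\mathcal O$ its eigenvalues lie in $(1/2,3/2)$. With $\Delta:=\det J$, the cofactor formula gives $(J^{-1})_{1,\ell+2}=su^\ell/\Delta$. Set

$$\beta_\pm:=(w,0,\dots,0,\mp s)^T,\qquad\psi_\pm(x):=\pm y_0+\beta_\pm^TJ^{-1}\beta_\pm.\tag{3.2}$$

These functions are convex on $\mathcal O$, because $\beta^TJ^{-1}\beta$ is jointly convex in $\beta$ and the positive definite matrix $J$. Expanding the quadratic form gives $\psi_\pm=r\pm(y_0-\theta s^2u^\ell)$, where

$$\theta:=2w/\Delta,\qquad r:=w^2(J^{-1})_{11}+s^2(J^{-1})_{\ell+2,\ell+2}.$$

The *associated function* is

$$f(x):=G(z)+\max\{\psi_+(x),\psi_-(x)\}=G(z)+|y_0-\theta s^2u^\ell|+r(x).\tag{3.3}$$

We also write $\widehat G(z):=G(z)+|y_0|$.

PROPOSITION 3.2. *The function* (3.3) *belongs to $\mathcal G_n$, whether* (2.1) *is true or false.*

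PROOF. It is convex and semialgebraic, and $f(0)=0$. Property (P1) holds with the inner mapping $x\mapsto(z,\,y_0-\theta s^2u^\ell,\,r)$ and the outer function $(z,c_1,c_2)\mapsto G(z)+|c_1|+c_2$.

Since $J-I$ has zero diagonal, $(J^{-1})_{11}=1+O(\|z\|^2)$. Thus $f(z,w)=\widehat G(z)+w^2+O(\|z\|^2)$ uniformly on $\mathcal O$, and

$$f(0,w)=w^2,\qquad\partial f(0,w)=\partial\widehat G(0)\times\{2w\}.$$

The set $\partial\widehat G(0)$ contains the unit ball of $\mathbb R^{n-1}$. So along the line $\{z=0\}$ the subdifferential is continuous, and its affine hull is parallel to the normal space. Together with convexity, this gives (P2). It also gives $0\in\operatorname{ri}\partial f(0)$. Finally, $f(x)\ge\|z\|+\frac23w^2\ge\frac23\|x\|^2$ on $\mathcal O$. □

THEOREM 3.1. *Let $f$ be the function* (3.3).

(i) *If* (2.1) *is true, then $f$ has a nondegenerate decomposition at $0$. It is analytic in Example 2.1 and of class $C^{\kappa-1}$ in Example 2.2.*

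(ii) *If* (2.1) *is false, then $\operatorname{epi}f$ is not $C^1$ cone reducible at $0$. In particular, $f$ has no nondegenerate $C^1$ decomposition at $0$.*

PROOF. (i) Take $\varphi=\varphi(u,v)$ from Proposition 2.1(i). We shift $y$ along $\varphi$ and use $s$ to restore the Euclidean norm. For $x$ near $0$ put

$$\tilde y:=y-\theta s^2\varphi,\qquad\tilde s:=s\big(1+2\theta\,y^T\varphi-\theta^2s^2\|\varphi\|^2\big)^{1/2},\qquad Z(x):=(\tilde s,u,v,\tilde y).$$

The expression under the square root equals $1$ at $x=0$, so $Z$ has the stated smoothness. Moreover $Z(0)=0$, and $DZ(0)$ is the projection $(z,w)\mapsto z$. Direct substitution gives

$$\tilde s^2+\|\tilde y\|^2=s^2+\|y\|^2,\qquad A(u,v)\tilde y=A(u,v)y,\qquad\tilde y_0=y_0-\theta s^2u^\ell.$$

The first two identities imply $\|Z(x)\|=\|z\|$ and $q_i(Z(x))=q_i(z)$. Hence $G(Z(x))=G(z)$, and the third identity yields

$$f(x)=\widehat G(Z(x))+r(x).$$

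This is (1.1) with $F:=(Z,r)$ and $g(z,c):=\widehat G(z)+c$. Here $L=\{0\}\times\mathbb R$, and $DZ(0)$ is onto. Thus (1.2) holds.

(ii) Suppose that $K:=\operatorname{epi}f$ is $C^1$ cone reducible at $0$. Let $\bar h\in\mathbb R^{n+1}$ be the unit vector of the $w$-axis. Since $f(0,w)=w^2$, we have $\pm\bar h\in T_K(0)$. Take $V$ from Proposition 3.1(ii).

For $\rho>0$, let $x(v)$ be the point with $s=u=\rho$, $y=0$, $w=0$ and the given $v$. Choose $\rho$ and an open ball $\mathcal B$ about $v=0$ so small that, for all $v\in\mathcal B$, the conclusion of Proposition 3.1(ii) applies to

$$(h(v),\tau(v)):=V\big(x(v),f(x(v))\big),$$

and the $w$-component $h_w(v)$ is positive. Tangency to the epigraph gives $f'(x(v),\pm h(v))\le\pm\tau(v)$. Therefore

$$f'(x(v),h(v))+f'(x(v),-h(v))\le0.\tag{3.4}$$

At $x=x(v)$ we have $z\ne0$, and all the absolute values in (3.1) and (3.3) have argument zero. Since $y=0$ and $w=0$ there, the chain rule gives, for every direction $h$,

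$$f'(x,h)+f'(x,-h)=\varepsilon\max_i\frac{|A_i(\rho,v)h_y|}{\|z\|^{\delta_i}}+2\Big|h_{y_0}-\frac{2\rho^{\ell+2}}{\Delta}\,h_w\Big|.$$

By (3.4), both terms vanish for $h=h(v)$. Thus $h_y(\cdot)$ is a continuous solution of $A(\rho,v)h_y(v)=0$ on $\mathcal B$, with $h_{y_0}(0)>0$. This contradicts Proposition 2.1(ii). The last assertion follows from Proposition 3.1(i). □

REMARK 3.1. Each summand in (3.3) has an analytic nondegenerate decomposition at $0$. For $G$ use the mapping $x\mapsto z$. For $\max\{\psi_+,\psi_-\}$ use $(\psi_+,\psi_-)$, whose components have distinct gradients at $0$. Sums preserve decomposability (Shapiro 2003, Remark 2.3). The lower bounds below apply already to deciding whether nondegenerate decomposability survives one such addition.

**4. Computational complexity.** Consider a spectrahedron

$$K=\{\zeta\in\mathbb R^{n+1}\colon\mathcal A(\zeta)\succeq0\},\tag{4.1}$$

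where $\mathcal A$ is an affine symmetric matrix function with rational coefficients and $0\in K$. The transversality condition of Shapiro and Fan (1995) is sufficient for cone reducibility at $0$, and Gaussian elimination checks it in polynomial time. We now compare this with the exact question.

Take the system of Example 2.1. Each $q_i$ is then a sum of at most four monomials, each equal up to sign to a product of two distinct variables. So $q_i(z)=z^TH_iz$ with $H_i$ rational and symmetric, and we may take $\varepsilon=1/4$. For $x\in\mathcal O$, the inequality $t\ge f(x)$ holds if and only if

$$t\mp y_0-\beta_\pm^TJ^{-1}\beta_\pm\ \ge\ (z^TBz)^{1/2}\tag{4.2}$$

for both signs and for every $B$ among the positive definite matrices $I+\varepsilon H_i$ and $I-\varepsilon H_i$. Put

$$M_B(z,\tau):=\begin{pmatrix}\tau&z^TB\\Bz&\tau B\end{pmatrix},\qquad E_B:=\begin{pmatrix}1&0\\0&B\end{pmatrix}.$$

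Then $M_B(z,\tau)\succeq0$ is equivalent to $\tau\ge(z^TBz)^{1/2}$, and $M_B(z,\tau-c)=M_B(z,\tau)-cE_B$. Also

$$(\beta_\pm^T\otimes E_B)(J\otimes E_B)^{-1}(\beta_\pm\otimes E_B)=(\beta_\pm^TJ^{-1}\beta_\pm)E_B.$$

By taking a Schur complement, we see that (4.2) is equivalent on $\mathcal O\times\mathbb R$ to

$$\begin{pmatrix}M_B(z,\,t\mp y_0)&\beta_\pm^T\otimes E_B\\\beta_\pm\otimes E_B&J\otimes E_B\end{pmatrix}\succeq0.\tag{4.3}$$

This matrix is affine in $(x,t)$, has rational coefficients, and is positive definite at $(x,t)=(0,1)$. This leads to the first lower bound.

THEOREM 4.1. *For each $k\in\{1,2,\dots,\infty,\omega\}$, the following problems are PSPACE-hard. The input is a strictly feasible rational system* (4.1), *with the promise that $K\cap(\mathcal O\times\mathbb R)=\operatorname{epi}f$ for some $f\in\mathcal G_n$.*

(a) *Decide whether $f$ has a nondegenerate $C^k$ decomposition at $0$.*

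(b) *Decide whether $K$ is $C^k$ cone reducible at $0$.*

*They remain PSPACE-hard under the further promise that either $f$ has a nondegenerate analytic decomposition at $0$, or $K$ is not $C^1$ cone reducible at $0$.*

PROOF. Deciding (2.1) for formulas with at most three literals per clause is PSPACE-complete (Stockmeyer and Meyer 1973). Given such a formula, let $\mathcal A$ be the block diagonal matrix with blocks (4.3). There are four blocks per equation of Example 2.1, each of order $(\nu+3)n$, and $n$ is linear in the length of the formula. Hence $\mathcal A$ can be computed in polynomial time. Proposition 3.2 gives $f\in\mathcal G_n$.

If the formula is true, Theorem 3.1(i) and Proposition 3.1(i) give positive answers to (a) and (b) for $k=\omega$, and hence for every $k$. If it is false, Theorem 3.1(ii) gives negative answers for $k=1$, and hence for every $k$. □

REMARK 4.1. Consider any sufficient condition for $C^1$ cone reducibility of (4.1) at $0$ that has certificates of polynomial size, verifiable in polynomial time. Unless NP equals PSPACE, it fails on some analytically reducible spectrahedron. The same conclusion holds for nondegenerate decompositions. This limits every efficiently verifiable weakening of (1.2), including those that allow a better representation to be supplied as part of the certificate.

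**5. Size of criteria.** Theorem 4.1 leaves room for a short characterization that is expensive to check. We now exclude first-order characterizations of this kind, with no assumption about complexity classes.

DEFINITION 5.1. A *criterion* in dimension $n$ is a sentence

$$\mathsf R_1Y_1\cdots\mathsf R_dY_d\ \ \Psi(Y_1,\dots,Y_d).\tag{5.1}$$

Here $d\ge1$, each $\mathsf R_j$ is $\forall$ or $\exists$, and each $Y_j$ is a block of real variables. The formula $\Psi$ is a Boolean combination of atoms of the forms

$$\pi(Y)>0,\qquad\pi(Y)=0,\qquad(\pi_1(Y),\dots,\pi_{n+1}(Y))\in\operatorname{epi}f,$$

where $\pi$ and the $\pi_i$ are real polynomials that do not depend on $f$. The *size* $S$ of the criterion is the maximum of $n$, the number of variables, the number of atoms, and the degrees of the polynomials.

This language covers the usual definitions of nonsmooth analysis. For instance, $t=f(x)$ says that $t$ is the least number with $(x,t)\in\operatorname{epi}f$. The relation $\alpha=f'(x,h)$ adds the quantifiers of a limit, and semismoothness adds another limit. Subdifferentials, tangent and normal cones, second subderivatives, and metric regularity are expressed in the same way. One may also quantify over matrices and over Taylor polynomials of a fixed degree. Any fixed finite combination of such definitions gives criteria with $d$ independent of $n$ and $S$ polynomial in $n$.

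We use two known results. In both, $C$ denotes an absolute constant.

*Elimination of one block* (Renegar 1992; Basu et al. 2006, Chapters 7 and 14). Consider at most $N$ real polynomials of degree at most $N$ in at most $S$ variables, where $N,S\ge2$. They realize at most $N^{S^C}$ sign vectors. The projection onto a coordinate subspace of the set realizing a given sign vector is defined by a Boolean combination of sign conditions on at most $N^{S^C}$ polynomials, each of degree at most $N^{S^C}$.

*The parity bound* (Håstad 1986). Consider a circuit of depth $D$ with AND and OR gates of unbounded fan-in, whose inputs are Boolean variables and their negations. If it has at most $\Sigma\ge2$ gates and inputs and computes the parity of $b$ bits, then $b\le(C\log\Sigma)^D$.

THEOREM 5.1. *For every integer $k\ge1$ there is $c_k>0$ with the following property. Let $n\ge9$. Suppose that a criterion with $d$ blocks and size $S$*

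(a) *is true for every $f\in\mathcal G_n$ that has a nondegenerate $C^k$ decomposition at $0$, and*

(b) *is false for every $f\in\mathcal G_n$ whose epigraph is not $C^1$ cone reducible at $0$.*

*Then $d^2\log S\ge c_kn$.*

PROOF. Put $\mu:=\lfloor(n-4)/5\rfloor$, so that $\mu\ge n/13$. Use Example 2.2 with $\kappa=k+2$, $\nu=2\mu$, and the prefix $\exists\forall\cdots\exists\forall$. The associated function has $5\mu+4$ variables. We reach dimension $n$ by adding unused unknowns to the system.

There are finitely many truth tables $\chi$, so one $\varepsilon$ serves for all of them. Denote the associated functions by $f_\chi$. By Proposition 3.2 and Theorem 3.1, the criterion holds for $f_\chi$ exactly when (2.1) is true. We will turn the criterion into a circuit whose inputs are the entries of $\chi$.

We first show that each membership atom reads at most one entry. Define $\sigma(v)$ by $\sigma_j(v)=1$ if $v_j>0$ and $\sigma_j(v)=0$ otherwise. The coefficient in (2.5) equals

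$$\big(1-\chi(\sigma(v))\big)\prod_{j=1}^\nu|v_j|^\kappa.$$

Let $f_0$ and $f_1$ correspond to the two constant tables. It follows that

$$f_\chi(x)=f_c(x),\qquad\text{where }c=\chi(\sigma(v)).\tag{5.2}$$

Next we describe $\operatorname{epi}f_0$ and $\operatorname{epi}f_1$ by polynomials. The expressions

$$P_\pm:=\Delta\,(t-\psi_\pm),\qquad R_\pm:=P_\pm^2-\Delta^2\|z\|^2$$

are polynomials in $(x,t)$. For $x\in\mathcal O$, the inequality $t\ge f_c(x)$ is equivalent to

$$P_\pm\ge0,\qquad R_\pm\ge0,\qquad R_\pm^2\|z\|^{2\delta_i-2}\ge\varepsilon^2\Delta^4(A_iy)^2$$

for both signs and all rows $i$. For a row (2.2) or (2.3), $A_iy$ is one of two polynomials, selected by the sign of $v_j$. For the row (2.5) and a constant table, $(A_iy)^2$ is a polynomial. Hence the signs of $O(n)$ polynomials of degree $O(kn)$ determine $\sigma(v)$ and membership in both epigraphs.

Substitute the arguments of the membership atoms into these polynomials, and add the polynomials of the other atoms. This gives a family $\mathcal P_d$ in $Y_1,\dots,Y_d$ that is independent of $\chi$. Its cardinality and degrees are $O(kS^2)$. By (5.2), once the sign vector of $\mathcal P_d$ is fixed, $\Psi$ is a fixed Boolean function of at most $S$ specified entries of $\chi$. It can therefore be written as an OR of at most $2^S$ conjunctions.

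For $j=d,\dots,2$, construct a family $\mathcal P_{j-1}$ in $Y_1,\dots,Y_{j-1}$ as follows. For each realizable sign vector of $\mathcal P_j$, eliminate $Y_j$ from the set realizing it, and collect all the resulting polynomials. The sign vector of $\mathcal P_{j-1}$ at a point then determines which sign vectors of $\mathcal P_j$ occur as $Y_j$ varies.

Create one gate for each realizable sign vector of each $\mathcal P_j$, and one output gate at level $0$. At level $d$ use the disjunctions just described. A gate at level $j-1$ takes as inputs the gates of the sign vectors that occur over it. In particular, the output gate takes all gates of level $1$. The gate is an OR if $\mathsf R_j=\exists$ and an AND if $\mathsf R_j=\forall$.

By downward induction, a gate at level $j$ computes the truth value of $\mathsf R_{j+1}Y_{j+1}\cdots\mathsf R_dY_d\,\Psi$ at every point with its sign vector. The circuit thus has depth at most $d+2$ and computes the truth value of (2.1).

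To estimate its size, let $N_j\ge2$ bound the cardinality and degrees of $\mathcal P_j$. We can take $N_d=O(kS^2)$ and $N_{j-1}=N_j^{2S^C}$. Level $j$ has at most $N_j^{S^C}$ gates. Each gate at level $d$ uses at most $2^S$ conjunctions, and there are $2^{\nu+1}\le2^S$ input literals. The total number $\Sigma$ of gates and inputs therefore satisfies

$$\log\Sigma\le S^{C_kd},\tag{5.3}$$

with $C_k$ depending only on $k$.

Finally, we specialize the table. The parity of a string, and also its negation, is an OR of two ANDs of the parities of its two halves or their negations. Apply this identity $\mu$ times to a string of $2^\mu$ bits. It assigns a literal to each entry of $\chi$ in such a way that (2.1), with our alternating prefix, equals the parity of the string. After this substitution the circuit computes parity. The parity bound and (5.3) give

$$2^\mu\le\big(C\,S^{C_kd}\big)^{d+2}.$$

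Taking logarithms and using $\mu\ge n/13$ proves the theorem. □

COROLLARY 5.1. *Fix a finite $k\ge1$. No sequence of criteria with a bounded number of blocks and size $2^{o(n)}$ characterizes, on $\mathcal G_n$ for all $n$, the existence of a nondegenerate $C^k$ decomposition at $0$. The same holds for $C^k$ cone reducibility of the epigraph at $0$. For either property, criteria of polynomial size need $\Omega(\sqrt{n/\log n})$ blocks.*

PROOF. By Proposition 3.1(i), a criterion that characterizes either property satisfies (a) and (b) of Theorem 5.1. □

In particular, one cannot reverse the implication from nondegenerate $C^2$ decomposability to partial smoothness by adding finitely many necessary conditions of the kind described after Definition 5.1. For every such list and all sufficiently large $n$, some function in $\mathcal G_n$ satisfies the whole list, yet its epigraph is not even $C^1$ cone reducible at $0$.

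We have not proved matching upper bounds, and we do not know whether the problems of Theorem 4.1 belong to PSPACE. Theorem 5.1 uses general convex semialgebraic functions, and our proof does not restrict it to spectrahedra. Both theorems concern one prescribed point. They leave open the complexity of deciding whether a spectrahedron is cone reducible at all of its points.

**References**

Ahmadi, A. A., A. Olshevsky, P. A. Parrilo, J. N. Tsitsiklis. 2013. NP-hardness of deciding convexity of quartic polynomials and related problems. *Math. Programming* **137** 453–476.

Basu, S., R. Pollack, M.-F. Roy. 2006. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, Berlin.

Benedikt, M., G. Dong, L. Libkin, L. Wong. 1998. Relational expressive power of constraint query languages. *J. ACM* **45** 1–34.

Bonnans, J. F., A. Shapiro. 2000. *Perturbation Analysis of Optimization Problems*. Springer, New York.

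Chandrasekaran, R., S. N. Kabadi, K. G. Murty. 1982. Some NP-complete problems in linear programming. *Oper. Res. Lett.* **1** 101–104.

Davis, D., L. Jiang. 2022. A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. arXiv:2205.00064.

Fefferman, C., J. Kollár. 2013. Continuous solutions of linear equations. *From Fourier Analysis and Number Theory to Radon Transforms and Geometry*. Springer, New York, 233–282.

Furst, M., J. B. Saxe, M. Sipser. 1984. Parity, circuits, and the polynomial-time hierarchy. *Math. Systems Theory* **17** 13–27.

Glaeser, G. 1958. Étude de quelques algèbres tayloriennes. *J. Analyse Math.* **6** 1–124.

Håstad, J. 1986. Almost optimal lower bounds for small depth circuits. *Proc. 18th ACM Sympos. Theory Comput.* 6–20.

Klartag, B., N. Zobin. 2007. $C^1$ extensions of functions and stabilization of Glaeser refinements. *Rev. Mat. Iberoamericana* **23** 635–669.

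Lewis, A. S. 2002. Active sets, nonsmoothness, and sensitivity. *SIAM J. Optim.* **13** 702–725.

Mayr, E. W. 1997. Some complexity results for polynomial ideals. *J. Complexity* **13** 303–325.

Murty, K. G., S. N. Kabadi. 1987. Some NP-complete problems in quadratic and nonlinear programming. *Math. Programming* **39** 117–129.

Ouyang, W., A. Milzarek. 2023a. Variational properties of decomposable functions. Part I: Strict epi-calculus and applications. arXiv:2311.07267.

Ouyang, W., A. Milzarek. 2023b. Variational properties of decomposable functions. Part II: Strong second-order theory. arXiv:2311.07276.

Renegar, J. 1992. On the computational complexity and geometry of the first-order theory of the reals, Parts I–III. *J. Symbolic Comput.* **13** 255–352.

Shapiro, A. 2003. On a class of nonsmooth composite functions. *Math. Oper. Res.* **28** 677–692.

Shapiro, A., M. K. H. Fan. 1995. On eigenvalue optimization. *SIAM J. Optim.* **5** 552–569.

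Stockmeyer, L. J., A. R. Meyer. 1973. Word problems requiring exponential time. *Proc. 5th ACM Sympos. Theory Comput.* 1–9.
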